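# Minimax estimation of whole bundles of integral curves in high order tensor models

Claude

*Autonomous unpublished manuscript*

Banerjee, Sakhanenko and Zhu proved that the integral curves leaving one point of a twice differentiable tensor field in $\mathbf R^d$ cannot be estimated faster than $n^{-2/(d+3)}$. We study the largest error over an arbitrary set of initial points. We assume a uniform design, noise with finite Fisher information and more than two moments, nondegenerate pseudo-eigenvectors, curves without loops, and Hölder smoothness $s>1$. The local minimax rate in every integrated $\mathcal L_p$-norm is then $(\ell_n/n)^{s/(2s+d-1)}$, where $\ell_n$ is the logarithm of the number of thin tubes that cover the bundle of curves. For the uniform norm, a known noise law and bundles of constant positive transversal dimension, such as all curves leaving a region, we find the exact minimax constant. For these bundles the rate is attained without knowing $s$. For finitely many initial points, under a Kullback–Leibler condition on the noise, adaptation costs a logarithmic factor.

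*Key words and phrases:* integral curve, minimax risk, exact constant, adaptive estimation, optimal recovery, HARDI.

## 1. Introduction

### 1.1. Formulation of the problem and results

Let $G\subset\mathbf R^d$, $d\ge2$, be a bounded open set of unit volume. The data are $n$ pairs $(X_i,Y_i)$ with $X_i\in G$ and
$$Y_i=BD(X_i)+\Sigma^{1/2}(X_i)\xi_i. \tag{1}$$
The $N\times J$ matrix $B$ is known, and $D(x)\in\mathbf R^J$ lists the free components of a supersymmetric tensor of even order $M$. Let $v_D^{(1)},\dots,v_D^{(R)}$ be its unit pseudo-eigenvectors. A *seed* $\alpha=(r,a)$ consists of a label and a point, and determines the curve
$$\dot x_{D,\alpha}(t)=v_D^{(r)}(x_{D,\alpha}(t)),\quad t\in[0,T],\qquad x_{D,\alpha}(0)=a. \tag{2}$$
Put $\|y\|_{p,T}=(\int_0^T\sum_i|y_i|^p\,dt)^{1/p}$ and $\|y\|_{\infty,T}=\sup_t\max_i|y_i(t)|$. For a set $A$ of seeds, the loss of an estimator $\widehat X$ is
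$$\Delta_p=\sup_{\alpha\in A}\|\widehat X_\alpha-x_{D,\alpha}\|_{p,T}. \tag{3}$$

The main theorem of Banerjee, Sakhanenko and Zhu [1] is the lower bound $n^{-2/(d+3)}$ for twice differentiable fields and a single initial point. We treat every smoothness $s>1$ and every $A$. Write
$$m=d-1,\qquad \rho=\frac{s}{2s+m},\qquad h_0=n^{-1/(2s+m)}.$$
The *bundle* $\mathcal B_D(A)$ is the union of the curves (2) over $\alpha\in A$. Up to constants, the number of tubes of radius $h$ that cover it is
$$\mathcal N_D(A,h)=h^{-m}\operatorname{vol}\{x:\operatorname{dist}(x,\mathcal B_D(A))\le h\}.$$
Under assumptions (B1)–(B3) of section 2, and for the admissible classes of fields defined there, we prove the following.

1. For every $A$ and $p$, the local minimax rate is
$$\psi_n(D)=(\ell_n(D)/n)^\rho,\qquad \ell_n(D)=\ln\big(3+\mathcal N_D(A,h_0)\big). \tag{4}$$
A single point and $s=2$ give the rate of [1]. A region of seeds gives the slower rate $(\ln n/n)^\rho$.

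2. If $A$ has transversal dimension $\kappa>0$ in the sense of (9) and the noise law is known, the local minimax risk for $p=\infty$ is asymptotic to
$$\Lambda(D_0)\,\psi_n^*,\qquad \psi_n^*=\Big(\frac{2\kappa\ln n}{(2s+m)n}\Big)^\rho .$$
The constant $\Lambda(D_0)$ is given by integrals along the curves, see (8).

3. One estimator attains $(\ln n/n)^\rho$ for all $s$ in a compact interval. So adaptation does not change the rate when $\kappa>0$. For finite $A$, under the extra noise condition (B2′), the factor $(\ln n)^\rho$ is unavoidable.

### 1.2. Neuroimaging motivation and earlier work

Model (1) describes high angular resolution diffusion imaging (HARDI), and the curves (2) represent nerve fibers. In practice a tract is traced from many seeds in a region of interest. A guarantee for the whole tract therefore concerns the loss (3).

Koltchinskii, Sakhanenko and Cai [11] founded the statistical theory for a single curve of a noisy vector field. Sakhanenko [17] proved minimax bounds in that setting. Carmichael and Sakhanenko [4] constructed estimators in model (1), and their rate optimality is the subject of [1], [2]. The last section of [1] asks for sharp constants.

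Recent work gives confidence tubes for one curve on a manifold [5] and joint limit laws for a fixed finite family of curves [15]. Qiao and Polonik [16] have an upper bound, uniform in the initial point and with a logarithmic factor, for curves arising in planar filament estimation. The exponent $\rho$ also governs the estimation of a single integral over a given curve [6]. We know of no earlier lower bound, exact constant or adaptation result for a continuum of seeds.

Several of our tools are classical. Exact sup-norm constants in regression, and the product prior behind them, are due to Korostelev [12]. Their connection with optimal recovery is due to Donoho [10]; see also [13]. The adaptive selection rule is Lepski's [14], and the argument for its price follows [14], [3]. Flow boxes are used for lower bounds in [17], [1]. Our corrections are of Le Cam's one-step type. What is specific to the present problem is that the tubes along which one must average are unknown and depend nonlinearly on the field.

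The model and an estimator are described in section 2, and the results are stated in section 3. Section 4 gives an example, section 5 the proofs, and section 6 some remarks.

## 2. Model

### 2.1. Pseudo-eigen structure and assumptions

Let $|\cdot|$ be the Euclidean norm and $k=\lceil s\rceil-1$. For a vector-valued function $g$ on a Euclidean space put
$$[g]_s=\sup_{x\ne x',\,|u|=1}\frac{|\partial_u^kg(x)-\partial_u^kg(x')|}{|x-x'|^{s-k}},\qquad \|g\|_{C^s}=\sum_{j\le k}\sup_{x,\,|u|=1}|\partial_u^jg(x)|+[g]_s .$$
Fix a compact set $G_1\subset G$ and a smooth embedded submanifold $\mathcal M\subset\mathbf R^J$. For instance, $\mathcal M$ may be an open set of tensors or the smooth part of the set of tensors of rank $R$. A *field* is a map $D:\mathbf R^d\to\mathbf R^J$ with $\|D\|_{C^s}<\infty$ and $D(G_1)\subset\mathcal M$.

**(B1)** The $X_i$ are independent and uniform on $G$. The matrix $B$ has rank $J$, and $\Sigma$ is continuous and positive definite on $G$.

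**(B2)** The $\xi_i$ are i.i.d., centered and independent of the design, and $\mathbf E|\xi_1|^{q_0}<\infty$ for some $q_0>2$. Their density $f$ satisfies $\sqrt f\in W^{1,2}(\mathbf R^N)$. Its Fisher information matrix is denoted by $I_f$.

**(B3)** We have $v_D^{(r)}(x)=V_r(x,D(x))$, where $V_r$ is a known smooth unit vector function on a relatively open set $\mathcal U_r\subset\operatorname{int}G_1\times\mathcal M$. Its derivative in the second argument is nowhere zero.

Pseudo-eigenvectors are obtained from successive best rank-one approximations of the tensor [4]. Suppose these approximations are unique and nondegenerate in the sense of condition (A1) of [1]. Then the implicit function theorem gives smooth branches $V_r$, with the first argument serving only to fix the sign. Rotating a tensor rotates its pseudo-eigenvectors, so the last part of (B3) holds for rotation invariant $\mathcal M$.

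The lower bounds do not use the moment conditions in (B2). One statement needs the following condition, which is derived from (A5′) in [1, Lemma 2] and implies $\sqrt f\in W^{1,2}$.

**(B2′)** $\int f(z)\ln\big(f(z)/f(z+u)\big)\,dz\le C|u|^2$ for small $u$.

All seed sets are nonempty subsets of a fixed compact set $A_0$ of seeds. A class $\mathcal F$ of fields is *admissible* if it is bounded in $C^s$, is closed under locally uniform convergence, and all the curves $x_{D,\alpha}$, $D\in\mathcal F$, $\alpha\in A_0$, exist on $[0,T]$ and are injective. Existence includes the requirement $(x,D(x))\in\mathcal U_r$ along the curve.

Fix $L>0$ and a field $D_0$ such that $\{D_0\}$ is admissible. As in [1], we localize around $D_0$:
$$\mathcal D(\delta)=\{\text{fields }D:\ \|D-D_0\|_\infty\le\delta,\ [D-D_0]_s\le L\}. \tag{5}$$
By interpolation, $\mathcal D(\delta)$ shrinks to $D_0$ in $C^1$ as $\delta\to0$. Hence it is admissible for small $\delta$.

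Let $\Pi$ be the nearest point projection onto $\mathcal M$. We extend $V_r$ off $\mathcal M$ by composing it with $\Pi$. An admissible class is compact in $C^1$ on bounded sets, so after a cutoff that does not affect its curves we may assume that $V_r\in C_c^\infty(\mathbf R^d\times\mathbf R^J)$. We may also assume that $V_r$ vanishes for $x$ outside a compact set $G_0\subset\operatorname{int}G_1$.

We usually omit the label $r$ and put $Q(x)=\partial_2V_r(x,D(x))$. The letters $c,C$ denote positive constants that do not depend on $n$, on the seeds, or on the member of the class.

### 2.2. An estimator of the bundle

Fix an admissible class $\mathcal F$. Choose a scalar kernel $K_0\in C_c^\infty(\mathbf R^d)$ with integral one and vanishing moments of orders $1,\dots,k$. Put
$$b=(\ln n/n)^{1/(2s+d)},\qquad \bar h=(\ln n/n)^{1/(2s+m)},\qquad \bar\psi_n=\bar h^s .$$
Split the sample into $j_0+2$ equal blocks, where $j_0$ is a fixed integer with $j_0\ge s/(s-1)$. On a block of size $n'$ define
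$$\widehat D_h(x)=\frac1{n'h^d}\sum_iK_0\Big(\frac{X_i-x}h\Big)Z_i .$$
Here $Z_i=(B^\top B)^{-1}B^\top Y_i$, replaced by zero if its norm exceeds a threshold. The threshold is $b^{-s}$ in the first block and $n^{2\rho/q_0}$ in the others.

*Step 1.* Take a finite $1/n$-net of $\mathcal F$ in the uniform norm on $G_1$. Let $\widetilde D$ be its element closest to $\widehat D_b$, and let $\tilde v,\widetilde Q$ correspond to $\widetilde D$. For each seed in a $1/n$-net $A^n\subset A$ of size at most $Cn^d$, start with the curve $y=x_{\widetilde D,\alpha}$.

*Step 2.* Using a new block each time, and $h=\bar h$, replace $y$ by $y^+$ a total of $j_0$ times, where
$$\dot y^+=\tilde v(y^+)+\widetilde Q(y)(\widehat D_h-\widetilde D)(y),\qquad y^+(0)=a. \tag{6}$$
Call the results the *preliminary curves*.

*Step 3.* Compute $\hat\ell$ as in (4), using the union of the preliminary curves as the bundle. Apply (6) once more, with the last block and $h=(\hat\ell/n)^{1/(2s+m)}$.

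Any other seed receives the estimate of the nearest seed in $A^n$, which adds an error $O(1/n)$. All final estimates are clipped coordinatewise to a cube containing $G$, so the loss is bounded. The procedure uses neither $f$ nor $\Sigma$.

## 3. Main results

### 3.1. Theorems

Given $D$, let $P(x)$ be the orthogonal projector onto the tangent space of $\mathcal M$ at $D(x)$. Put
$$I(x)=B^\top\Sigma^{-1/2}(x)I_f\Sigma^{-1/2}(x)B,\qquad \Gamma=(PIP)^+,$$
where $+$ denotes the Moore–Penrose inverse.

Let $\theta=(D,\alpha,t,\mathbf e)$, where $t\in[0,T]$ and $\mathbf e$ is a coordinate vector of $\mathbf R^d$, and write $x=x_{D,\alpha}$. Define $U$ by $\partial_tU(t,\tau)=\nabla v_D(x(t))U(t,\tau)$ and $U(\tau,\tau)=\mathrm{Id}$. The sensitivity of $\mathbf e^\top x(t)$ to the tensor at $x(\tau)$ is
$$w_\theta(\tau)=1\{\tau\le t\}\,Q(x(\tau))^\top U(t,\tau)^\top\mathbf e .$$
Since $Q=QP$, this vector is tangent to $\mathcal M$. With $P$ and $I$ evaluated at $x(\tau)$, set
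$$\mu_\theta(\tau)=\sup\Big\{w_\theta(\tau)^\top g(0):\ g:\mathbf R^m\to\operatorname{ran}P,\ [g]_s\le1,\ \int g^\top Ig\le1\Big\}, \tag{7}$$
$$\Lambda_\theta=L^{1-2\rho}\Big(\int_0^T\mu_\theta(\tau)^{1/(1-\rho)}d\tau\Big)^{1-\rho},\qquad \Lambda(D)=\sup_{\alpha\in A,\,t,\,\mathbf e}\Lambda_\theta . \tag{8}$$
By interpolation, the constraints in (7) bound $g$ and its derivatives up to order $k$. The value (7) is a norm in $w$, and it is monotone and homogeneous in $I$. Therefore $\Lambda_\theta$ is finite and continuous in $\theta$. By (B3), $\Lambda(D)>0$.

A compact set $A$ has *transversal dimension* $\kappa$ if, for some $\delta>0$ and every nonempty relatively open $A'\subset A$,
$$\sup_{D\in\mathcal D(\delta)}\mathcal N_D(A,h)\le h^{-\kappa+o(1)},\qquad \mathcal N_{D_0}(A',h)\ge h^{-\kappa+o(1)}\qquad(h\to0). \tag{9}$$
The closure of an open set of seeds has $\kappa=d-1$. The proof of Lemma 3 shows that (9) also holds for a compact $\kappa$-dimensional $C^1$ submanifold of seeds that is nowhere tangent to the curves of $D_0$.

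Conditions (B1)–(B3) and $s>1$ are in force in all the statements below. Infima are over all estimators, and $q\ge1$ is fixed.

**Theorem 1.**

1. *For each $c_1>0$ there is $c>0$ such that, for all large $n$, all $A\subset A_0$ and all $1\le p\le\infty$,*
$$\inf_{\widehat X}\ \sup_{D\in\mathcal D(c_1\psi_n(D_0))}\mathbf P_D\{\Delta_p\ge c\,\psi_n(D_0)\}\ge c .$$
2. *Let $A$ have transversal dimension $\kappa>0$. If $\delta_n\to0$ and $\delta_n/\psi_n^*\to\infty$, then for every $\varepsilon>0$*
$$\inf_{\widehat X}\ \sup_{D\in\mathcal D(\delta_n)}\mathbf P_D\{\Delta_\infty\ge(1-\varepsilon)\Lambda(D_0)\psi_n^*\}\to1 .$$

For $s=2$ and $A=\{(r,a_*):r\le R\}$, part 1 gives the bound of [1, Theorem 1] in the present setting, for every loss function considered there.

**Theorem 2.** *Let $\mathcal F$ be admissible.*

1. *For all large $n$ and all $A\subset A_0$, the estimator of section 2.2 satisfies*
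$$\sup_{D\in\mathcal F}\mathbf E_D\big(\Delta_\infty/\psi_n(D)\big)^q\le C .$$
2. *Suppose that $[D-D_*]_s\le L$ on $\mathcal F$ for a given function $D_*$. Suppose also that $A$ is compact and $\sup_{\mathcal F}\mathcal N_D(A,h)\le h^{-\kappa+o(1)}$ with $\kappa>0$. Then some estimator, depending on $f$ and $\Sigma$, satisfies*
$$\limsup_{n\to\infty}\ \sup_{D\in\mathcal F}\mathbf E_D\Big(\frac{\Delta_\infty}{\Lambda(D)\psi_n^*}\Big)^q\le1 .$$

Take $\mathcal F=\mathcal D(\delta)$ and $D_*=D_0$, and use $\Delta_p\le C\Delta_\infty$ and the continuity of $\Lambda$. The two theorems then give the following.

**Corollary 1.** *For small fixed $\delta$ and every $p$, the minimax value of $(\mathbf E\Delta_p^q)^{1/q}$ over $\mathcal D(\delta)$ has order $n^{-\rho}$ if $A$ is finite. It has order $(\ln n/n)^\rho$ if $A$ has transversal dimension $\kappa>0$. In the second case, if $\delta_n\to0$ and $\delta_n/\psi_n^*\to\infty$, then*
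$$\lim_{n\to\infty}\ \inf_{\widehat X}\ \sup_{D\in\mathcal D(\delta_n)}\mathbf E_D\big(\Delta_\infty/\psi_n^*\big)^q=\Lambda(D_0)^q .$$

**Theorem 3.**

1. *Let $1<s_-<s_+$ and $H>0$, and let $\mathcal F$ be admissible for $s_-$. Put $\mathcal F_s=\{D\in\mathcal F:\|D\|_{C^s}\le H\}$. There is one estimator, using only upper bounds on $\Sigma$ and $\mathbf E|\xi_1|^{q_0}$, such that for large $n$*
$$\sup_{s\in[s_-,s_+]}\ \sup_{D\in\mathcal F_s}\mathbf E_D\Big(\frac{\Delta_\infty}{(\ln n/n)^{s/(2s+m)}}\Big)^q\le C .$$
2. *Assume (B2′), and fix $p$, $\varepsilon>0$ and a small $\delta>0$. There is $c>0$ such that every estimator with $\mathbf E_{D_0}\Delta_p\le n^{-\rho-\varepsilon}$ for large $n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{D\in\mathcal D(\delta)}\mathbf P_D\{\Delta_p\ge c(\ln n/n)^\rho\}\ge\tfrac12 .$$

If $D_0$ has smoothness greater than $s$, an estimator that attains the corresponding rate at $D_0$, even up to logarithms, meets the hypothesis of part 2.

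### 3.2. Parametric subclass of tensors

A *profile* is a function $\gamma\in C_c^\infty((0,T)\times\mathbf R^d;\mathbf R^J)$. For a curve $y$ and any bounded function $\gamma$ with bounded support put
$$\mathsf T_h[y,\gamma](x)=\frac1h\int_0^T\gamma\Big(\tau,\frac{x-y(\tau)}h\Big)d\tau .$$
Given $x=x_{D,\alpha}$ and a matrix field $W$, define
$$\bar\gamma(\tau,u)=\int_{\mathbf R}\gamma(\tau,u-\sigma\dot x(\tau))\,d\sigma,\qquad \mathcal E(\gamma,W)=\int_0^T\!\!\int_{\dot x(\tau)^\perp}\bar\gamma^\top W(x(\tau))\,\bar\gamma\,dz\,d\tau .$$

Choose seeds $\alpha_1,\dots,\alpha_\nu$ whose curves $x_j=x_{D_0,\alpha_j}$ are well separated, profiles $\gamma_j$, and an amplitude $\lambda\in(0,1]$. For $\omega\in\{-1,1\}^\nu$ let
$$D_\omega=\Pi\Big(D_0+\lambda h^s\sum_{j=1}^\nu\omega_j\mathsf T_h[x_j,\gamma_j]\Big)\quad\text{on }G_1, \tag{10}$$
and let $D_\omega=D_0$ elsewhere. The projection preserves constraints such as the rank.

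### 3.3. A special lemma and ideas of the proofs

For a kernel $K:\mathbf R^d\to\mathbf R^J$ define its bias by
$$\beta(K)=\sup\Big\{\Big|\int K(u)^\top(g(u)-g(0))\,du\Big|:[g]_s\le1\Big\}.$$

**Lemma 1.** *For every $\theta$ and $\varepsilon>0$ there are profiles $\gamma$ and $K$ such that*
$$\sup_\tau[P\bar\gamma(\tau,\cdot)]_s<L,\qquad \mathcal E(\gamma,PIP)<1,\qquad \int_0^Tw_\theta(\tau)^\top\bar\gamma(\tau,0)\,d\tau>\Lambda_\theta-\varepsilon, \tag{11}$$
$$\Big\|w_\theta-\int K(\cdot,u)\,du\Big\|_{L_2[0,T]}<\varepsilon,\qquad L\int_0^T\beta(K(\tau,\cdot))\,d\tau+\mathcal E(K,\Gamma)^{1/2}<\Lambda_\theta+\varepsilon . \tag{12}$$
*Here $P=P(x(\tau))$. For fixed $\gamma$ and $K$, all these quantities are continuous in $\theta$.*

The profile $\gamma$ is nearly the least favorable perturbation, and $K$ is nearly the best kernel. For the lower bounds we place copies of $\gamma$ in many disjoint tubes, so that some sign in (10) must be guessed wrongly. For the upper bounds, iterating (6) locates every curve to well within the tube radius. The problem then becomes linear, and the effective number of noise variables is the number of tubes.

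## 4. An example and comparison of protocols

Choose coordinates in $\mathbf R^J$ so that $|\cdot|$ is the Frobenius norm, and let $I(x)=\sigma^{-2}\mathrm{Id}$. Taking $g$ parallel to $w_\theta$ in (7) and rescaling gives $\mu_\theta=\mu_{s,m}\sigma^{2\rho}|w_\theta|$. Here $\mu_{s,m}$ is the scalar optimal recovery constant, the supremum of $g(0)$ subject to $[g]_s\le1$ and $\int_{\mathbf R^m}g^2\le1$.

Let $\mathcal M$ consist of the tensors $\lambda_0v^{\otimes M}$ with $\lambda_0>0$ and $|v|=1$. A tangent vector has squared norm $\dot\lambda_0^2+M\lambda_0^2|\dot v|^2$, so $QQ^\top=(\mathrm{Id}-vv^\top)/(M\lambda_0^2)$. For a constant field with fibers parallel to a coordinate axis we have $U=\mathrm{Id}$, and
$$\Lambda(D_0)=\frac{\mu_{s,m}L^{1-2\rho}\sigma^{2\rho}T^{1-\rho}}{\lambda_0\sqrt M}.$$
For $d=3$, $s=2$ and a ball of seeds, the local minimax risk is thus asymptotic to
$$\frac{\mu_{2,2}}{\lambda_0\sqrt M}\Big(\frac{2L\sigma^2T^2\ln n}{3n}\Big)^{1/3}.$$

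In [1], imaging protocols are compared through empirical constants. For bundles, (8) gives a theoretical criterion, which depends on the protocol only through $I(x)$. For example, an independent repetition of all gradient directions doubles $I$ and multiplies $\Lambda$ by $2^{-\rho}$.

## 5. Proofs

### 5.1. Proof of Lemma 1

If $\Lambda_\theta=0$, take $\gamma=K=0$. Otherwise let $\pi(\tau)$ be the probability density proportional to $\mu_\theta^{1/(1-\rho)}$. Then
$$\mu_\theta L^{1-2\rho}\pi^\rho=\Lambda_\theta\pi .$$
Fix $\tau$ in the open set $O=\{\tau\in(0,t):w_\theta(\tau)\ne0\}$, and write $w=w_\theta(\tau)$, $v=\dot x(\tau)$. Consider functions $g:v^\perp\to\operatorname{ran}P$ with $[g]_s<\infty$, and put $\|g\|^2=\int g^\top Ig$. Dilation and multiplication by constants turn (7) into the inequality
$$|w^\top g(0)|\le\mu_\theta[g]_s^{1-2\rho}\|g\|^{2\rho}=\Lambda_\theta\pi\,\big([g]_s/L\big)^{1-2\rho}\big(\|g\|/\sqrt\pi\big)^{2\rho}. \tag{13}$$
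It is sharp for any prescribed positive values of $[g]_s$ and $\|g\|$.

*The perturbation at time $\tau$.* A nearly extremal $g$ has bounded derivatives up to order $k$. So a smooth cutoff at a large radius increases $[g]_s$ arbitrarily little. After this cutoff, mollify $g$, multiply it by a constant slightly less than one, and then multiply by a smooth bump of integral one in the direction $v$. This gives $\gamma_*\in C_c^\infty(\mathbf R^d;\mathbf R^J)$ with
$$[P\bar\gamma_*]_s<L,\qquad \int_{v^\perp}\bar\gamma_*^\top PIP\bar\gamma_*<\pi,\qquad w^\top\bar\gamma_*(0)>(1-\varepsilon)\Lambda_\theta\pi . \tag{14}$$

*The kernel at time $\tau$.* By (13) and the inequality of means,
$$|w^\top g(0)|\le a_1[g]_s+a_2\|g\|,\qquad a_1=(1-2\rho)\Lambda_\theta\pi/L,\quad a_2=2\rho\Lambda_\theta\sqrt\pi .$$
If the right side is multiplied by $1+\varepsilon$, the norm $\|g\|$ may be restricted to a sufficiently large ball. Indeed, otherwise there are violating functions $g_j$ with $w^\top g_j(0)=1$ for balls of radii $j\to\infty$. They are locally bounded in $C^s$. A limit $g$ then satisfies $1=w^\top g(0)\ge(1+\varepsilon)(a_1[g]_s+a_2\|g\|)$, a contradiction.

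By the Hahn–Banach theorem, a functional dominated by the sum of two seminorms is a sum of functionals dominated by each of them. Hence there is a compactly supported $K_1\in L_2(v^\perp;\operatorname{ran}P)$ with
$$\Big|w^\top g(0)-\int K_1^\top g\Big|\le(1+\varepsilon)a_1[g]_s,\qquad \int K_1^\top\Gamma K_1\le(1+\varepsilon)^2a_2^2 .$$
Constant functions $g$ show that $\int K_1=w$. The first bound extends to all $g:\mathbf R^d\to\mathbf R^J$, because restriction to $v^\perp$ and multiplication by $P$ do not increase $[g]_s$.

Convolve the measure $K_1(z)dz$ with $\eta^{-d}K_0(\cdot/\eta)$, and call the result $K_*\in C_c^\infty(\mathbf R^d;\mathbf R^J)$. The bias grows by $O(\eta^s)$, and $\bar K_*\to K_1$ in $L_2(v^\perp)$ as $\eta\to0$. For small $\eta$,
$$\Big|w-\int K_*\Big|<\varepsilon,\qquad \beta(K_*)<(1+2\varepsilon)a_1,\qquad \int_{v^\perp}\bar K_*^\top\Gamma\bar K_*<(1+2\varepsilon)^2a_2^2 . \tag{15}$$

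*Gluing.* For fixed $\gamma_*,K_*$, the strict inequalities (14) and (15) persist for nearby $\tau$. Cover a compact subset of $O$ of nearly full measure by finitely many such neighborhoods. Take subordinate smooth functions $\chi_j\ge0$ whose sum is at most one everywhere and equals one on that compact set. Put $\gamma=\sum\chi_j(\tau)\gamma_{*j}(u)$ and $K=\sum\chi_j(\tau)K_{*j}(u)$.

The upper bounds in (14) and (15) are convex constraints. Moreover $\int\pi=1$ and $L\int a_1+(\int a_2^2)^{1/2}=\Lambda_\theta$. Integrating in $\tau$ gives (11) and (12), with a multiple of $\varepsilon$ in place of $\varepsilon$. Continuity in $\theta$ follows from the continuous dependence of $x$, $\dot x$, $U$, $P$ and $w_\theta\in L_2$ on $\theta$. ∎

### 5.2. Geometry of tubes

The curves of an admissible class are injective, have unit speed, and form a compact subset of $C^1[0,T]$. Hence $|x(t)-x(t')|\ge2c_0|t-t'|$ for some $c_0>0$. Write $\|\Psi\|_h=h^{-m/2}\|\Psi\|_{L_2}$.

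**Lemma 2.** *Let $|y(t)-y(t')|\ge c_0|t-t'|$, and let $|\gamma(\tau,u)|\le\chi(\tau)1\{|u|\le R_0\}$. Then $\Psi=\mathsf T_h[y,\gamma]$ satisfies*
$$\|\Psi\|_\infty\le C\|\chi\|_\infty,\qquad \|\Psi\|_h\le C\|\chi\|_{L_2}, \tag{16}$$
$$h^{-m}\int\Psi^\top g=\int_0^T\!\!\int\gamma(\tau,u)^\top g(y(\tau)+hu)\,du\,d\tau . \tag{17}$$
*If $y=x_{D,\alpha}$ and $\gamma$ is a profile, then as $h\to0$, uniformly in $D,\alpha,\tau$,*
$$\Psi(y(\tau)+hu)\to\bar\gamma(\tau,u),\qquad h^{-m}\int\Psi^\top W\Psi\to\mathcal E(\gamma,W)\quad\text{for }W=PIP,\ \Gamma . \tag{18}$$
*The first convergence holds with all derivatives in $u$, uniformly on bounded sets.*

*Proof.* For fixed $x$, only an interval of $\tau$ of length at most $Ch$ contributes to $\Psi(x)$. This gives the first bound in (16). By the Cauchy–Schwarz inequality it also gives
$$|\Psi(x)|^2\le Ch^{-1}\int\chi(\tau)^21\{|x-y(\tau)|\le R_0h\}\,d\tau,$$
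and integration in $x$ yields the second bound. Identity (17) is a change of variables. Finally,
$$\Psi(y(\tau)+hu)=\int\gamma\Big(\tau+h\sigma,\ u-\frac{y(\tau+h\sigma)-y(\tau)}h\Big)d\sigma,$$
where only bounded $\sigma$ contribute. This proves the first limit in (18). The second follows from (17) with $g=W\Psi$. ∎

**Lemma 3.** *The following hold uniformly in $D\in\mathcal F$, $A\subset A_0$ and $h,\varepsilon\in(0,1]$.*

(a) *$c\le\mathcal N_D(A,h)\le Ch^{-m}$ and $c\,\mathcal N_D(A,h)\le\mathcal N_D(A,\varepsilon h)\le C\varepsilon^{-m}\mathcal N_D(A,h)$.*

(b) *For each $C_1$, the set $A$ contains at least $c(C_1)\mathcal N_D(A,h)$ seeds whose curves are pairwise more than $C_1h$ apart.*

(c) *Let $\phi(\tau,x,u)$ be bounded and Lipschitz, and vanish for $|u|>R_0$. Put*
$$\Psi[y,t]=\mathsf T_h\big[y,\,1\{\tau\le t\}\phi(\tau,y(\tau),u)\big].$$
*If $\|y-x_{D,\alpha}\|_\infty\le\varepsilon h$, then $\|\Psi[y,t]-\Psi[x_{D,\alpha},t]\|_h\le C\varepsilon$. The family $\{\Psi[x_{D,\alpha},t]:\alpha\in A,\ t\le T\}$ has an $\varepsilon$-net in $\|\cdot\|_h$ with at most $C\varepsilon^{-m-4}\mathcal N_D(A,h)$ elements.*

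*Proof.* Fix $D$ and a seed $(r,a)$. For $z\perp v_D(a)$, let $F(\tau,z)$ be the position at time $\tau$ of the curve started at $a+z$. For small $t_0<T/3$, this $C^1$ map is injective on the axis $[-t_0,T+t_0]\times\{0\}$ and has an invertible differential there. It is therefore bi-Lipschitz on a thin cylinder around the axis. All nearby seeds with label $r$ satisfy
$$x_{D,\alpha}(t)=F(\tau_\alpha+t,z_\alpha),\qquad |\tau_\alpha|<t_0 .$$
These properties are stable under $C^1$-small changes of the field. By compactness, for each $D$ the set $A_0$ is covered by a bounded number of such flow boxes, with uniform constants.

Let $A$ lie in one box, and put $\mathcal Z=\{z_\alpha:\alpha\in A\}$. The preimage of the bundle contains $[t_0,T-t_0]\times\mathcal Z$ and is contained in $[-t_0,T+t_0]\times\mathcal Z$. So $\mathcal N_D(A,h)$ is comparable to the $h$-covering number of the $m$-dimensional set $\mathcal Z$. For general $A$, it lies between the maximum and the sum of the values for the boxes. This proves (a). For (b), take a maximal separated subset of $\mathcal Z$ in the box with the largest value.

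Moving a curve by $\varepsilon h$ amounts to shifting $u$ by at most $\varepsilon$. Hence (16) gives the first claim in (c). In a box,
$$\Psi[x_{D,\alpha},t](x)=\frac1h\int_{\tau_\alpha}^{\tau_\alpha+t}\phi\Big(\sigma-\tau_\alpha,\ F(\sigma,z_\alpha),\ \frac{x-F(\sigma,z_\alpha)}h\Big)d\sigma .$$
By (16), changing $z_\alpha$ by $\varepsilon h$ and $\tau_\alpha,t$ by $\varepsilon^2$ changes this function by $O(\varepsilon)$ in $\|\cdot\|_h$. Counting the required parameter values completes the proof. ∎

### 5.3. Proof of Theorem 1

The first lemma uses Chernoff's change of measure and needs only finite Fisher information.

**Lemma 4.** *For each $\varepsilon>0$ there are $c_\varepsilon,u_0>0$ such that, for any finite collection of vectors with $|u_i|\le u_0$,*
$$\int\min\Big\{\prod_if(z_i),\ \prod_if(z_i-u_i)\Big\}dz\ge c_\varepsilon\exp(-(1+\varepsilon)S),\qquad S=\frac18\sum_iu_i^\top I_fu_i .$$

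*Proof.* The matrix $I_f$ is positive definite, since a nonzero square integrable function cannot be constant along a direction. Let $\varphi_0=\sqrt f$, $\varphi_1=\varphi_0(\cdot-u)$ and $\varrho=\ln(\varphi_1/\varphi_0)$. We have $\varphi_1-\varphi_0=-u^\top\nabla\varphi_0+o(|u|)$ in $L_2$, so
$$\int\varphi_0\varphi_1=1-\tfrac18u^\top I_fu+o(|u|^2).$$
The following inequalities are homogeneous and reduce to elementary bounds for $\sinh$:
$$\varphi_0\varphi_1\varrho^2\le(\varphi_1-\varphi_0)^2,\qquad \Big|\varphi_0\varphi_1\varrho-\frac{\varphi_1^2-\varphi_0^2}2\Big|\le C\frac{|\varphi_1-\varphi_0|^3}{\varphi_0+\varphi_1}.$$
The integral of the last expression is $o(|u|^2)$. Indeed, $|\varphi_1-\varphi_0|/(\varphi_0+\varphi_1)$ is at most one and tends to zero locally in measure on $\{f>0\}$, while $\nabla\varphi_0=0$ a.e. on $\{f=0\}$.

So under the probability density proportional to $\varphi_0\varphi_1$, the variable $\varrho$ has mean $o(|u|^2)$ and variance $O(|u|^2)$. The integral in the lemma equals the product of the affinities $\int\varphi_0\varphi_1$ times $\mathbf E\exp(-|\sum\varrho_i|)$, where the $\varrho_i$ are independent with these laws. For small $u_0$, Jensen's inequality bounds it below by $\exp(-(1+\varepsilon/2)S-C\sqrt S)$. Finally, $C\sqrt S\le\varepsilon S/2+C_\varepsilon$. ∎

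**Lemma 5.** *In (10), take the profiles from a fixed finite list, all supported in $|u|\le R_0$. Let the curves $x_j$ be pairwise more than $(2R_0+R_1)h$ apart, with $R_1\ge1$ fixed. Put*
$$H_j(t)=\int_0^tU(t,\tau)Q(x_j(\tau))\bar\gamma_j(\tau,0)\,d\tau .$$
*As $h\to0$, the following hold uniformly in $\nu$, the seeds and $\omega$.*

(a) *$\|D_\omega-D_0\|_\infty\le C\lambda h^s$ and*
$$[D_\omega-D_0]_s\le\lambda\max\Big\{\sup_{j,\tau}[P\bar\gamma_j(\tau,\cdot)]_s+o(1),\ CR_1^{k-s}\Big\},$$
*where $C$ does not depend on $R_1$.*

(b) *$x_{D_\omega,\alpha_j}=x_j+\omega_j\lambda h^sH_j+o(h^s)$ uniformly on $[0,T]$.*

(c) *For every $\varepsilon>0$ and every estimator,*
$$\max_\omega\mathbf P_{D_\omega}\Big\{\Delta_p\ge\lambda h^s\big(\min_j\|H_j\|_{p,T}-o(1)\big)\Big\}\ge1-\mathbf E\exp\big(-\tfrac12c_\varepsilon\nu\exp(-(1+\varepsilon)\bar S)\big).$$
*Here $\bar S\ge0$ is a function of the design with*
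$$\mathbf E\bar S\le\tfrac12\lambda^2nh^{2s+m}\big(\max_j\mathcal E(\gamma_j,PIP)+o(1)\big),\qquad \operatorname{Var}\bar S\le Ch^{2s}\mathbf E\bar S .$$

*Proof.* (a) Let $g$ be the term added to $D_0$ in (10). Then
$$D_\omega-D_0=\Big(\int_0^1\nabla\Pi(D_0+\sigma g)\,d\sigma\Big)g .$$
Substitute $x=x_j(\tau)+hu$ with $|u|\le R_0+R_1$. This ball meets only the $j$th tube. The matrix factor tends to the constant $P(x_j(\tau))$ in $C^s$ as a function of $u$. By (18),
$$h^{-s}(D_\omega-D_0)(x_j(\tau)+hu)\to\omega_j\lambda P\bar\gamma_j(\tau,u)\quad\text{in }C^s. \tag{19}$$
This bounds the Hölder quotients for pairs of points at distance at most $R_1h$. It also shows that the derivatives of $D_\omega-D_0$ of order $i\le k$ are at most $C\lambda h^{s-i}$. The case $i=k$ bounds the quotients for all other pairs by $C\lambda R_1^{k-s}$.

(b) The difference $v_{D_\omega}-v_{D_0}$ is $O(h^s)$, and its gradient is $O(h^{s-1})$. By Gronwall's inequality, $z=x_{D_\omega,\alpha_j}-x_j=O(h^s)$. Using (19) and $QP=Q$, we obtain
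$$\dot z=\nabla v_{D_0}(x_j)z+\omega_j\lambda h^sQ(x_j)\bar\gamma_j(\tau,0)+o(h^s).$$
Variation of constants gives (b).

(c) Estimate $\omega_j$ by the sign for which $x_j\pm\lambda h^sH_j$ is closer to $\widehat X_{\alpha_j}$. By (b), one wrong sign forces the event in (c).

Give $\omega$ the uniform prior and condition on the design. The tubes are disjoint, so the best probability of finding all the signs is $\prod_j(1-p_j)$, where $p_j$ is the Bayes error in tube $j$. Let $g_j$ be the difference between the fields with $\omega_j=1$ and $\omega_j=-1$, the other signs being fixed. Lemma 4 gives
$$p_j\ge\tfrac12c_\varepsilon\exp(-(1+\varepsilon)S_j),\qquad S_j=\tfrac18\sum_i(g_j^\top Ig_j)(X_i).$$
Now use $\prod(1-p_j)\le\exp(-\sum p_j)$ and convexity, with $\bar S=\nu^{-1}\sum S_j$. Since $g_j=2\lambda h^sP\,\mathsf T_h[x_j,\gamma_j]+O(h^{2s})$ on the tube, (18) gives the bound for the mean. The variable $\bar S$ is a sum of independent terms lying in $[0,Ch^{2s}]$, which gives the bound for the variance. ∎

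*Proof of part 1.* For each $\alpha\in A_0$, Lemma 1 provides a profile for which the corresponding function $H_j$ is not identically zero. By continuity and compactness, a finite list of profiles achieves $\|H_j\|_{1,T}\ge c$ for all seeds. Then $\|H_j\|_{p,T}\ge c'$ for all $p$.

Let $\ell=\ell_n(D_0)$, $nh^{2s+m}=\ell$ and $R_1=1$. Since $(h/h_0)^m\le\ell$, Lemma 3 provides $\nu\ge c\exp(\ell)/\ell\ge c'\exp(\ell/2)$ separated seeds in $A$.

For small $\lambda$, Lemma 5(a) places all the $D_\omega$ in $\mathcal D(c_1\psi_n(D_0))$. Also $\mathbf E\bar S\le C\lambda^2\ell\le\ell/8$, so $2\bar S\le\ell/2$ with probability at least $1/2$. Lemma 5(c) with $\varepsilon=1$ proves the claim.

*Proof of part 2.* Put $\ell^*=\kappa\ln n/(2s+m)$ and $nh^{2s+m}=2\ell^*$, so that $h^s=\psi_n^*$. Choose $\theta$ attaining $\Lambda(D_0)$, and take $\gamma$ from Lemma 1. The inequalities (11) hold with a uniform margin for all seeds in a relatively open set $A'\subset A$.

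Take $\lambda=1$, $\gamma_j=\gamma$, and $R_1$ so large that $CR_1^{k-s}<L$. By (9) and Lemma 3(b), $A'$ contains $\nu\ge\exp((1-o(1))\ell^*)$ separated seeds. For large $n$, all the $D_\omega$ lie in $\mathcal D(\delta_n)$, and $\|H_j\|_{\infty,T}>\Lambda(D_0)-\varepsilon$.

Moreover, $\bar S\le(1-c)\ell^*$ with probability tending to one. For $\varepsilon'<c$ it follows that $\nu\exp(-(1+\varepsilon')\bar S)\to\infty$ in probability. Lemma 5(c), applied with $\varepsilon'$, completes the proof. ∎

### 5.4. Proof of Theorem 2

We condition on the earlier blocks whenever a new block is used. Define
$$\zeta(\Psi)=\frac1{n'h^m}\sum_i\big(\Psi(X_i)^\top Z_i-\mathbf E\,\Psi(X_i)^\top Z_i\big),\qquad \sigma^2(\Psi)=h^{-m}\mathbf E\big(\Psi(X_1)^\top Z_1\big)^2 .$$
By Bernstein's inequality [7, Chapter 2], with probability at least $1-2\exp(-\eta)$,
$$|\zeta(\Psi)|\le\sigma(\Psi)\sqrt{\frac{2\eta}{n'h^m}}+\frac{2\eta\|\Psi\|_\infty\|Z_1\|_\infty}{n'h^m}. \tag{20}$$

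In all blocks but the first, $|Z_i|\le n^{\rho-c}$ with $c=\rho(1-2/q_0)$. On $G_1$ we also have $\mathbf E(Z_i\mid X_i)=D(X_i)+O(n^{-\rho-c})$, and the conditional second moment is bounded. For $h\ge h_0$ we have $nh^m\ge n^{2\rho}$. So for bounded $\Psi$ supported in $G_1$, (20) gives
$$\sqrt{nh^m}\,|\zeta(\Psi)|\le C\big(\|\Psi\|_h\sqrt\eta+n^{-c}\eta\big). \tag{21}$$

**Lemma 6.** *For every $q$, with probability at least $1-n^{-q}$,*
$$\sup_{G_1}|\widetilde D-D|\le Cb^s,\qquad \|\nabla(\tilde v-v_D)\|_\infty\le Cb^{s-1}, \tag{22}$$
*and all preliminary curves satisfy $\|y-x_{D,\alpha}\|_\infty\le C\bar\psi_n$ and $\|\dot y-\dot x_{D,\alpha}\|_\infty=o(1)$. The constants are uniform for $s$ in a compact subset of $(1,\infty)$, given the bounds on the class.*

*Proof.* In the first block, smoothing and truncation each cause a bias $O(b^s)$. Apply Bernstein's inequality with $\eta=C\ln n$ on a grid of polynomial size. The stochastic error is at most
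$$C\sqrt{\ln n/(nb^d)}+Cb^{-s}\ln n/(nb^d)=O(b^s).$$
This extends off the grid, because $\widehat D_b$ has a polynomially bounded Lipschitz constant. The first bound in (22) follows from the choice of $\widetilde D$. The second follows from the consequence of Taylor's formula
$$|\nabla g(x)|\le C\Big(b^{-1}\sup_{|x'-x|\le b}|g(x')|+b^{s-1}[g]_s\Big),$$
applied on $G_0$ to $g=\widetilde D-D$. In particular, the starting curves are within $Cb^s$ of the true ones in $C^1$.

Consider a correction (6) with $h_0\le h\le C\bar h$. Write $x=x_{D,\alpha}$ and $v=v_D$, and suppose that $y-x=o(1)$ in $C^1$, so that Lemma 2 applies to $y$. Since $nh^d\ge n^\rho$, the same grid argument gives $\sup_{G_0}|\widehat D_h-D|=o(1)$. By (22), $v-\tilde v=\widetilde Q(D-\widetilde D)+O(b^{2s})$. Therefore
$$\dot y^+-\dot x=[\tilde v(y^+)-\tilde v(x)]+\widetilde Q(\widehat D_h-D)(y)+[(v-\tilde v)(y)-(v-\tilde v)(x)]+O(b^{2s}). \tag{23}$$

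Let $\mathcal G$ consist of the functions $\Psi[y,t]$ of Lemma 3(c) with $\phi=\widetilde Q(x)^\top\mathbf e\,K_0(u)$. Here $y$ runs over the current curves, $t$ over a grid of mesh $1/n$, and $\mathbf e$ over the coordinate vectors. The cardinality of $\mathcal G$ is polynomial in $n$.

By (17), the $\mathbf e$-coordinate of $\int_0^t\widetilde Q(\widehat D_h-D)(y)\,d\tau$ equals $\zeta(\Psi[y,t])+O(h^s)$. Also $b^{2s}=o(n^{-\rho})$. Gronwall's inequality applied to (23) now gives
$$\|y^+-x\|_\infty\le C\Big(h^s+\max_{\mathcal G}|\zeta|+b^{s-1}\|y-x\|_\infty\Big). \tag{24}$$
For $h=\bar h$, (21) with $\eta=C\ln n$ gives $\max_{\mathcal G}|\zeta|\le C\bar\psi_n$. By (23), $y^+-x=o(1)$ in $C^1$ again, so the step can be repeated. After $j_0$ steps the error is at most $C(\bar\psi_n+b^{s+j_0(s-1)})\le C'\bar\psi_n$. ∎

*Proof of part 1.* We work on the event of Lemma 6. Since $s>1$, we have $\bar\psi_n\le n^{-c}h_0$. The preliminary bundle is thus within $o(h_0)$ of the true one, and Lemma 3(a) gives $\hat\ell\asymp\ell:=\ell_n(D)$.

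It remains to bound $\max_{\mathcal G}|\zeta|$ in the last correction, which we do by chaining. For $2^{-j}\ge1/\ln n$, Lemma 3(a) and (c) give $2^{-j}$-nets $\mathcal G_j\subset\mathcal G$ with $\ln|\mathcal G_j|\le C(\ell+j)$. Write each $\Psi\in\mathcal G$ as its approximation in $\mathcal G_0$, plus the increments between successive nets, plus a remainder of norm at most $C/\ln n$.

Let $1\le\eta\le q\ln n$. Apply (21) at level $j$ with $C(\ell+j)+\eta$ in place of $\eta$, and to the remainders with $C\ln n$. With probability at least $1-C\exp(-\eta)$,
$$\sqrt{nh^m}\max_{\mathcal G}|\zeta|\le C\sum_j2^{-j}\sqrt{\ell+j+\eta}+C(\ln n)^{-1/2}+Cn^{-c}\ln^2n\le C\sqrt{\ell+\eta}.$$
We have $nh^{2s+m}=\hat\ell\asymp\ell$ and $b^{s-1}\bar\psi_n=o(n^{-\rho})$. So (24) gives
$$\mathbf P_D\{\Delta_\infty>C\psi_n(D)\sqrt\eta\}\le C\exp(-\eta),\qquad 1\le\eta\le q\ln n .$$
Since the loss is bounded, integration proves part 1.

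*Proof of part 2.* Fix a small $\varepsilon>0$, and define $\ell^*$ and $h$ as in the proof of Theorem 1, part 2. Thus $h^s=\psi_n^*\asymp\bar\psi_n$. Compute $\widetilde D$ and the preliminary curves from $\lfloor\varepsilon n\rfloor$ observations, and keep the remaining $n'\ge(1-\varepsilon)n$. We work on the event of Lemma 6. Below, the constants in terms $C\varepsilon$ do not depend on $\varepsilon$, while the terms $o(\cdot)$ may.

*Linearization.* Fix $\alpha\in A^n$, a grid time $t$ and a coordinate vector $\mathbf e$, and let $\theta=(D,\alpha,t,\mathbf e)$. Define $\widetilde U$ and $\tilde w$ like $U$ and $w_\theta$, using $\nabla\tilde v(y)$ and $\widetilde Q(y)$. Then $\tilde w-w_\theta\to0$ uniformly. By (22) and the equicontinuity of $\nabla v_D$,
$$\dot x-\dot y=\nabla\tilde v(y)(x-y)+\tilde v(y)-\dot y+\widetilde Q(D-\widetilde D)(y)+o(h^s).$$
Put $g=D-D_*$. Variation of constants gives
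$$\mathbf e^\top x(t)=\Xi+\int_0^T\tilde w^\top g(y)\,d\tau+o(h^s), \tag{25}$$
where the quantity
$$\Xi=\mathbf e^\top y(t)+\int_0^t\mathbf e^\top\widetilde U(t,\tau)\big(\tilde v(y)-\dot y\big)d\tau+\int_0^T\tilde w^\top(D_*-\widetilde D)(y)\,d\tau$$
is observable.

*Kernels.* The parameter $\theta$ ranges over a compact set. By Lemma 1, there is a finite list of profiles such that for every $\theta$ one of them satisfies (12). Select a profile $K$ that satisfies (12) at $(\widetilde D,\alpha,t,\mathbf e)$. By uniform continuity, it satisfies (12) at $\theta$ up to $o(1)$. Put
$$\widetilde K(\tau,u)=K(\tau,u)+\Big(\tilde w(\tau)-\int K(\tau,u')\,du'\Big)K_0(u),\qquad \Psi=\mathsf T_h[y,\widetilde K].$$
Then $\int\widetilde K\,du=\tilde w$. By (17) and $[g]_s\le L$,
$$\Big|h^{-m}\int\Psi^\top g-\int_0^T\tilde w^\top g(y)\,d\tau\Big|\le h^s\Big(L\int_0^T\beta(K(\tau,\cdot))\,d\tau+C\varepsilon\Big). \tag{26}$$
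By (16) and Lemma 3(c),
$$\|\Psi-\mathsf T_h[x_{D,\alpha},K]\|_h\le C\varepsilon+o(1). \tag{27}$$

*Efficient responses.* Approximate the score $-\nabla f/f$ in $L_2(f)$ by a smooth compactly supported function, and subtract the mean of that function. Call the result $\varphi$. Integration by parts shows that $\mathbf H=\mathbf E\nabla\varphi(\xi_1)$ is as close to $I_f$ as we wish, and so is $\mathbf E\varphi(\xi_1)\varphi(\xi_1)^\top$. Moreover, $\mathbf E\varphi(\xi_1+u)=\mathbf Hu+O(|u|^2)$.

Put $B_x=\Sigma^{-1/2}(x)B$, and let $\widetilde P$ be the tangent projector for $\widetilde D$. For $X_i=x\in G_1$ we now use the bounded responses
$$Z_i=\big(\widetilde PB_x^\top\mathbf HB_x\widetilde P\big)^+B_x^\top\,\varphi\big(\Sigma^{-1/2}(x)(Y_i-B\widetilde D(x))\big).$$
Both $D(x)$ and $\widetilde D(x)$ lie in $\mathcal M$, so their difference is tangent to $\mathcal M$ up to $O(b^{2s})$. Hence
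$$\mathbf E(Z_i\mid X_i=x)=(D-\widetilde D)(x)+O(b^{2s}).$$
For any prescribed $\varepsilon'>0$, a good enough $\varphi$ gives $\mathbf E(Z_iZ_i^\top\mid X_i=x)\le\Gamma(x)+\varepsilon'\mathrm{Id}$ for large $n$. We choose $\varepsilon'$ after the finite list of profiles. Then (18) yields
$$\sigma\big(\mathsf T_h[x_{D,\alpha},K]\big)\le\mathcal E(K,\Gamma)^{1/2}+\varepsilon+o(1). \tag{28}$$

*The estimator.* Define
$$\mathbf e^\top\widehat X_\alpha(t)=\Xi+h^{-m}\int\Psi^\top(\widetilde D-D_*)+\frac1{n'h^m}\sum_i\Psi(X_i)^\top Z_i .$$
Interpolate linearly in $t$, and extend and clip as in section 2.2. By (25), the error at a grid point is the bias bounded in (26), plus $\zeta(\Psi)$, plus $o(h^s)$.

For each profile in the list, Lemma 3(c) gives an $\varepsilon$-net of $\{\mathsf T_h[x_{D,\alpha},K]:\alpha\in A\}$. These nets have at most $\exp((1+o(1))\ell^*)$ elements in total. By (27) and (28), each $\Psi$ is within $C\varepsilon$ of a net element $\Psi^\circ$ with $\sigma(\Psi^\circ)\le\mathcal E(K,\Gamma)^{1/2}+C\varepsilon$.

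Apply (20) to the net elements with $\eta=(1+\varepsilon)\ell^*$. Apply it to the polynomially many differences $\Psi-\Psi^\circ$ with $\eta=C\ln n$. The last term in (20) is $O(h^{2s})$, and $\sqrt{2\ell^*/(nh^m)}=h^s$. So with probability tending to one, simultaneously at all grid points,
$$|\zeta(\Psi)|\le h^s\big(\mathcal E(K,\Gamma)^{1/2}+C\varepsilon+o(1)\big).$$
Together with (26) and (12), this gives $\Delta_\infty\le h^s(\Lambda(D)+C\varepsilon+o(1))$.

Using $\eta=C\ln n$ throughout shows that $\Delta_\infty\le C_\varepsilon h^s$ outside an event of probability $O(n^{-q})$. The loss is bounded, so the $q$th moment of $\Delta_\infty/h^s$ is at most $(\Lambda(D)+C\varepsilon)^q+o(1)$, uniformly on $\mathcal F$. The function $\Lambda$ is bounded away from zero on $\mathcal F$. Letting $\varepsilon=\varepsilon_n\to0$ sufficiently slowly completes the proof. ∎

### 5.5. Proof of Theorem 3

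*Part 1.* Let $s_j=s_-+j/\ln n\le s_+$, and let $r_j$ be the value of $\bar\psi_n$ at smoothness $s_j$. There is a constant $C_1$ such that $\|D\|_{C^{s'}}\le C_1\|D\|_{C^s}$ whenever $s_-\le s'\le s\le s_+$.

Let $\widehat X^j$ be the preliminary estimator for smoothness $s_j$ and the class $\{D\in\mathcal F:\|D\|_{C^{s_j}}\le C_1H\}$, skipping empty classes. Use one kernel $K_0$ and one $j_0$ for all $j$. Let $D\in\mathcal F_s$, and let $j_*$ be the largest index with $s_{j_*}\le s$. By Lemma 6, with probability at least $1-n^{-q}$ the loss of $\widehat X^j$ is at most $C_0r_j$ for all $j\le j_*$.

Select the largest $\hat\jmath$ such that
$$\sup_{\alpha\in A}\|\widehat X_\alpha^{\hat\jmath}-\widehat X_\alpha^j\|_{\infty,T}\le2C_0r_j\quad\text{for all }j\le\hat\jmath .$$
On the above event $\hat\jmath\ge j_*$, so the loss is at most $3C_0r_{j_*}\le C(\ln n/n)^{s/(2s+m)}$. The complementary event is negligible because the loss is bounded.

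*Part 2.* Take $\nu=1$, $\omega_1=1$ and $h=\bar h$ in (10), with a profile for which $H_1\not\equiv0$. Call the resulting field $D_1$. By Lemma 5, for small $\lambda$ and large $n$ it lies in $\mathcal D(\delta)$, and its curve is at $\|\cdot\|_{p,T}$-distance at least $2c\lambda\bar\psi_n$ from $x_1$. By (B2′) and (16), the Kullback–Leibler divergence of $\mathbf P_{D_1}$ from $\mathbf P_{D_0}$ is at most $C\lambda^2\ln n$.

Let $\Omega=\{\|\widehat X_{\alpha_1}-x_1\|_{p,T}\ge c\lambda\bar\psi_n\}$. Markov's inequality gives $\mathbf P_{D_0}(\Omega)\le n^{-\varepsilon}$ for large $n$. By the data processing inequality,
$$\mathbf P_{D_1}(\Omega)\le\frac{C\lambda^2\ln n+\ln2}{\varepsilon\ln n}\le\frac12$$
if $\lambda$ is small and $n$ is large. Outside $\Omega$, the loss under $D_1$ is at least $c\lambda\bar\psi_n$. ∎

## 6. Remarks and conclusion

The rate $n^{-2/(d+3)}$ of [1] is the one-tube, $s=2$ case of the law (4). Seeds placed along one fiber do not change the rate. A seed set of positive transversal dimension $\kappa$ adds a logarithm, and $\kappa$ then enters the exact constant through the factor $\kappa^\rho$.

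For noninteger $s$, the class need not be centered at $D_0$. Suppose that $D_0\in C^{s'}$ for some $s'>s$ and $[D_0]_s<L$. The Hölder quotients of $D_0$ at distances below $R_1h$ then tend to zero. Hence, for large $R_1$, the fields in the proof of Theorem 1, part 2, also satisfy $[D_\omega]_s\le L$. So the same lower bound holds locally in the ball $[D]_s\le L$, and Theorem 2 matches it with $D_*=0$.

The exact constant is proved only for $p=\infty$ and $\kappa>0$, and the estimator that attains it uses $s$, $L$, $f$ and $\Sigma$. Theorem 3 concerns rates and not constants. We have not treated $s\le1$, where the linearization fails, or the numerical implementation of the projection in Step 1. Background on the chaining argument and on Lepski's method can be found in [8], and on optimal recovery bounds for linear functionals in [9].

## References

1. C. Banerjee, L. A. Sakhanenko, D. C. Zhu, "Global rate optimality of integral curve estimators in high order tensor models", *Teor. Veroyatn. Primen.*, **68**:2 (2023), 301–321.
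2. C. Banerjee, L. A. Sakhanenko, D. C. Zhu, "Global rate optimality of integral curve estimators in high order tensor models: Supplemental material", *Teor. Veroyatn. Primen.*, **69**:3 (2024), 511–535.
3. L. D. Brown, M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation", *Ann. Statist.*, **24**:6 (1996), 2524–2535.
4. O. Carmichael, L. Sakhanenko, "Estimation of integral curves from high angular resolution diffusion imaging (HARDI) data", *Linear Algebra Appl.*, **473** (2015), 377–403.
5. X. Chang, Q. Hu, C. Mostajeran, "Sampling design and confidence tubes for integral curves on Riemannian manifolds", arXiv:2611.00771.
6. X. Chen, W. Y. Gao, "Thin sets are not equally thin: minimax learning of submanifold integrals", arXiv:2507.12673.
7. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities*, Oxford Univ. Press, Oxford, 2013.
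8. E. Giné, R. Nickl, *Mathematical foundations of infinite-dimensional statistical models*, Cambridge Univ. Press, Cambridge, 2016.
9. D. L. Donoho, "Statistical estimation and optimal recovery", *Ann. Statist.*, **22**:1 (1994), 238–270.
10. D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery", *Probab. Theory Related Fields*, **99** (1994), 145–170.
11. V. Koltchinskii, L. Sakhanenko, S. Cai, "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing", *Ann. Statist.*, **35**:4 (2007), 1576–1607.
12. A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant", *Teor. Veroyatn. Primen.*, **38**:4 (1993), 875–882.
13. A. Korostelev, M. Nussbaum, "The asymptotic minimax constant for sup-norm loss in nonparametric density estimation", *Bernoulli*, **5**:6 (1999), 1099–1118.
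14. O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise", *Theory Probab. Appl.*, **35**:3 (1990), 454–466.
15. S. Oh, L. Sakhanenko, "Simultaneous inference for integral curves of noisy vector fields under geometric dependence", arXiv:2612.15854.
16. W. Qiao, W. Polonik, "Theoretical analysis of nonparametric filament estimation", *Ann. Statist.*, **44**:3 (2016), 1269–1297.
17. L. Sakhanenko, "A global optimal convergence rate in a model for the diffusion tensor imaging", *Theory Probab. Appl.*, **55**:1 (2011), 77–90.
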